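\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ar}{\leftarrow}
\newcommand{\lrar}{\Longrightarrow}
\newcommand{\nt}{\mathit{not}\;}
\newcommand{\ol}{\overline}
\newcommand{\At}{\mathit{At}}
\newcommand{\Head}{\mathit{Head}}
\newcommand{\GUS}{\mathit{GUS}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\ED}{\textit{ED-Comp}}
\newcommand{\Bp}{B^{\mathit{pos}}}
\newcommand{\Bn}{B^{\mathit{neg}}}
\newcommand{\Bnn}{B^{\mathit{nn}}}
\newcommand{\sml}{\textnormal{\textsc{sml(asp)}}}
\newcommand{\smid}{\textnormal{\textsc{sml(id)}}}
\newcommand{\clasp}{\textnormal{\textsc{clasp}}}
\newcommand{\minisatid}{\textnormal{\textsc{minisat(id)}}}
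\newcommand{\fail}{\textit{FailState}}

\title{Transition Systems for Model Generators\\
without the Totality Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lierler and Truszczynski showed that total theories of the logic PC(ID)
are theories of satisfiability modulo answer-set programming, and that on
such theories the abstract solvers {\clasp} and {\minisatid} coincide. We
extend these results to all PC(ID) theories. Our translation has at most
quadratic size, and unit propagation makes all its new atoms true before
the search starts. From then on, abstract {\clasp} makes, step for step,
the moves of abstract {\minisatid} equipped with a totality check on
complete assignments. We also prove that new atoms are unavoidable: no
translation of polynomial size that uses a bounded number of new atoms
preserves the models of all PC(ID) theories, even if it may produce
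disjunctive programs. This lower bound needs no complexity-theoretic
assumption.
\end{abstract}

\section{Introduction}

A model generator searches for the models of a theory. Nieuwenhuis et
al.~\cite{NOT} described the search of a satisfiability solver as a walk
in a directed graph, called a transition system. Lierler and
Truszczynski~\cite{LT} applied this method jointly to answer-set
programming (ASP) and to PC(ID), propositional logic with inductive
definitions~\cite{Den}. They introduced the formalism SM(ASP),
satisfiability modulo ASP, together with a transition system for it. They
proved that a PC(ID) theory keeps its models when it is read as an SM(ASP)
theory or as a logic program, and that the ASP solver {\clasp}~\cite{GKNS}
and the PC(ID) solver {\minisatid}~\cite{MWDB} then walk in the same graph.

These conclusions require the PC(ID) theory to be \emph{total}, which
means that its definition has a two-valued well-founded model in every
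situation that its clauses allow. For other theories the SM(ASP) reading
may have too many models. The solver {\minisatid} discards them with a
separate totality check, which is left out of the analysis in~\cite{LT}.
There are translations that cover non-total definitions~\cite{PT,HDD,BV}.
They add variables for levels or stages, and the values of these variables
change during the search, so the solver no longer explores the original
graph.

In this paper, we first remove the totality assumption while keeping the
graph (Theorem~\ref{th:main}). We add to the program of~\cite{LT} a block
of rules whose heads are new atoms. The block has at most quadratic size,
and linear size if the definition has no positive loops. Unit propagation
makes all new atoms true at the outset, so they are never decided or
retracted. Their only effect is to form an unfounded set exactly when a
complete assignment fails the totality check. As a result, abstract
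{\clasp} and abstract {\minisatid} with this check correspond step for
step on every PC(ID) theory.

Second, we prove that the new atoms cannot be avoided
(Theorem~\ref{th:lower}). For all fixed $c$ and $t$ there are PC(ID)
theories of size $O(n)$ whose models cannot be described by $n^c$ rules
with $t$ new atoms, even if the rules may be disjunctive. Hence the
embedding of~\cite{LT}, which adds no atoms, has no polynomial-size
replacement that covers all of PC(ID). The bound is unconditional. For
translations of the same form as ours we also prove a nearly linear lower
bound on the number of new atoms. All proofs are in the appendix.

\section{Preliminaries}

We follow the terminology of~\cite{LT}. A clause is a nonempty set of
literals, read disjunctively. We write $\ol l$ for the dual of a literal
$l$, and $\ol M$ for the set of duals of the literals in $M$. By $M^+$ we
denote the set of atoms that belong to $M$, and by $M^A$ the set of
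literals of $M$ over the atoms in $A$. An \emph{interpretation} over $A$
contains exactly one of $a,\neg a$ for each $a\in A$, and nothing else.
The \emph{size} $\|\cdot\|$ of a theory or a program is its number of atom
occurrences, and $\At(\cdot)$ is its set of atoms.

\smallskip\noindent\textbf{Logic Programs.}
A \emph{disjunctive program} is a finite set of rules $H\ar B$. The head
$H$ is a set of atoms. The body $B$ is a set of expressions $a$, $\nt a$
and $\nt\nt a$, whose atoms form the sets $\Bp$, $\Bn$ and $\Bnn$,
respectively. We put $s(B)=\Bp\cup\Bnn\cup\ol{\Bn}$. A \emph{program} is a
disjunctive program in which each head has at most one atom. A rule with
the empty head is a \emph{constraint}. We write $\Head(P)$ for the set of
atoms in the heads of $P$, and $P^{cl}$ for the set of clauses
$H\cup\ol{s(B)}$ given by its rules.

A body $B$ is \emph{true} in a set $X$ of atoms if
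$\Bp\cup\Bnn\subseteq X$ and $\Bn\cap X=\emptyset$. The set $X$
\emph{violates} $H\ar B$ if $B$ is true in $X$ and $H\cap X=\emptyset$.
For $Y\subseteq X$, the rule \emph{excludes} the pair $(Y,X)$ if
\[
B\text{ is true in }X,\qquad \Bp\subseteq Y,\qquad H\cap Y=\emptyset .
\]
A set $X$ is an \emph{answer set} of $P$ if it violates no rule of $P$ and
every pair $(Y,X)$ with $Y\subsetneq X$ is excluded by a rule of $P$. This
is the usual condition that $X$ is a minimal model of the reduct
$P^X$~\cite{LTT}.

A set $M$ of literals \emph{blocks} a rule $H\ar B$ if
$M\cap\ol{s(B)}\neq\emptyset$. A set $U$ of atoms of a program $P$ is
\emph{unfounded} on $M$ with respect to $P$ if each rule $a\ar B$ of $P$
with $a\in U$ is blocked by $M$ or satisfies $\Bp\cap U\ne\emptyset$. The
union of all such sets is unfounded, and is denoted by $\GUS(M,P)$.

\begin{fact}[\cite{Lee}]\label{f:unf}
Let $M$ be an interpretation over the atoms of a program $P$. Then $M^+$
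is an answer set of $P$ if and only if it violates no rule of $P$ and has
no nonempty subset that is unfounded on $M$ with respect to $P$.
\end{fact}

The clause set $\ED(P)$ consists of $P^{cl}$ and of the following clauses
for each atom $a$ of $P$ that is not a fact. If $a$ has no rule, we take
$\neg a$. If $a$ has a single body $B$, we take $\neg a\vee l$ for all
$l\in s(B)$. Otherwise we take $\neg a\vee\bigvee_B f_B$, where $B$ ranges
over the bodies of $a$, and the clauses of the equivalences
$f_B\leftrightarrow\bigwedge s(B)$. Here $f_B$ is a fresh \emph{body atom}
if $|B|>1$, and is the literal in $s(B)$ if $|B|=1$.

\smallskip\noindent\textbf{The Logic PC(ID).}
Let $F$ be a set of clauses, $\Pi$ a program, and $A=\At(F\cup\Pi)$. The
atoms in $O=A\setminus\Head(\Pi)$ are \emph{open}. The program $\Pi^o$
extends $\Pi$ by the rules $a\ar\nt\nt a$ for $a\in O$. The program
$\pi(F,\Pi)$ extends $\Pi^o$ by one constraint for each clause of $F$,
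violated exactly when that clause is false.

If $\Pi$ has no constraints, $(F,\Pi)$ is a \emph{PC(ID) theory}. For an
interpretation $I$ over $O$, let $W(I)$ be the limit of iterating, from
$I$, the monotone operator
\[
M\mapsto M\cup\{a\mid (a\ar B)\in\Pi^o,\ s(B)\subseteq M\}
\cup\ol{\GUS(M,\Pi^o)} .
\]
This is the well-founded model of $\Pi$ for the input $I$, and it is
consistent~\cite{VRS,LT}. An interpretation $M$ over $A$ is a \emph{model}
of $(F,\Pi)$ if $M\models F$ and $M=W(M^O)$. The program $\Pi$ is
\emph{total on $M$} if $W(M^O)$ assigns every atom of $A$. The theory is
\emph{total} if $\Pi$ is total on every interpretation over $A$ that
satisfies $F$.

\smallskip\noindent\textbf{SM(ASP) and its Transition System.}
An \emph{SM(ASP) theory} $[G,P]$ consists of a set $G$ of clauses and a
program $P$. Its \emph{models} are the interpretations $M$ over
$\At(G\cup P)$ for which $M^+$ is an answer set of $\pi(G,P)$. By
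\cite[Propositions 3 and 4]{LT}, this agrees with the original definition.
A clause is \emph{entailed} if it holds in all models.

A \emph{record} is a sequence of distinct literals, some of them marked as
decisions ($l^d$). The nodes, or \emph{states}, of the graph $\sml_{G,P}$
are {\fail} and the pairs $M\|\Gamma$, where $M$ is a record and $\Gamma$
a set of entailed clauses, both over $\At(G\cup P)$. The edges are given
by six rules:
\[
\begin{array}{lll}
\textit{Unit Propagate}: & M\|\Gamma\lrar M\,l\|\Gamma
 & \text{if } C\vee l\in G\cup P^{cl}\cup\Gamma
   \text{ and }\ol C\subseteq M,\\
\textit{Unfounded}: & M\|\Gamma\lrar M\,\neg a\|\Gamma
 & \text{if } a\in\GUS(M,P^o),\\
\textit{Decide}: & M\|\Gamma\lrar M\,l^d\|\Gamma
 & \text{if } l,\ol l\notin M,\\
\textit{Fail}: & M\|\Gamma\lrar\fail
 & \text{if $M$ is inconsistent and has no decision},\\
\textit{Backjump}: & M\,l^dM'\|\Gamma\lrar M\,l'\|\Gamma
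 & \text{if $M\,l^dM'$ is inconsistent, $l'\vee\ol M$ is entailed},\\
\textit{Learn}: & M\|\Gamma\lrar M\|\Gamma\cup\{C\}
 & \text{if $C$ is an entailed clause over $\At(G)$}.
\end{array}
\]
Abstract {\clasp} and abstract {\minisatid} both prefer \textit{Backjump}
and \textit{Fail}, then \textit{Unit Propagate}, then \textit{Unfounded},
and then \textit{Decide}. In an inconsistent state reachable from
$\emptyset\|\emptyset$, one of \textit{Backjump} and \textit{Fail} always
applies \cite[proof of Proposition 9]{LT}. Accordingly, we apply
\textit{Unit Propagate}, \textit{Unfounded} and \textit{Decide} to
consistent records only.

\begin{fact}[{\cite[Proposition 9]{LT}}]\label{f:correct}
Every path in $\sml_{G,P}$ has finitely many edges not due to Learn. If a
state is reachable from $\emptyset\|\emptyset$ and admits no rule other
than Learn, then either its record is a model of $[G,P]$, or it is {\fail}
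and $[G,P]$ has no model.
\end{fact}

The result that we extend is the following.

\begin{fact}[{\cite[Propositions 6, 10 and 11]{LT}}]\label{f:total}
A total PC(ID) theory $(F,\Pi)$ has the same models as $[F,\Pi]$.
Moreover, the graph $\sml_{\ED(\Pi^o)\cup F,\Pi^o}$ of abstract
{\minisatid} equals the graph $\sml_{\ED(\pi(F,\Pi)),\pi(F,\Pi)}$ of
abstract {\clasp}.
\end{fact}

\section{Abstract {\clasp} and {\minisatid} on Arbitrary PC(ID) Theories}
\label{s:pos}

Throughout this section $(F,\Pi)$ is any PC(ID) theory, with atoms $A$ and
open atoms $O$. We begin by adding a totality check to the graph of
{\minisatid}. Call a consistent set $M$ of literals \emph{critical} if
$M^A$ is an interpretation over $A$ that satisfies $F$ and on which $\Pi$
is not total. To signal a conflict we use a fresh atom $z$, asserted by a
unit clause. Let
\[
G_0=\ED(\Pi^o)\cup F\cup\{z\}.
\]

\begin{definition}
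The graph $\smid_{F,\Pi}$ is defined like $\sml_{G_0,\Pi^o}$, with two
changes. A clause counts as entailed if it holds in every model $M$ of
$G_0$ for which $M^A$ is a model of $(F,\Pi)$. In addition, there is the
rule
\[
\textit{Totality Check}:\quad M\|\Gamma\lrar M\,\neg z\|\Gamma
\quad\text{if $M$ is critical.}
\]
\end{definition}

We give the new rule the priority of \textit{Unfounded}. A total theory
has no critical sets, and by Fact~\ref{f:total} its two notions of
entailment agree. For such a theory $\smid_{F,\Pi}$ is therefore the graph
of~\cite{LT} with the extra unit clause $z$.

For instance, let $F=\emptyset$ and let $\Pi$ consist of
$a\ar x,\nt b$ and $b\ar\nt a$. The only model of $(F,\Pi)$ is
$\{\neg x,\neg a,b\}$. The theory $[F,\Pi]$ has two more models,
$\{x,a,\neg b\}$ and $\{x,\neg a,b\}$, and both are critical. The path
\[
z\ \lrar\ z\,x^d\ \lrar\ z\,x^da^d\ \lrar\ z\,x^da^d\,\neg b\ \lrar\
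z\,x^da^d\,\neg b\,\neg z\ \lrar\ z\,\neg x,
\]
along which $\Gamma=\emptyset$, ends with \textit{Totality Check} and
\textit{Backjump}.

We now build a program on which \textit{Unfounded} does the work of
\textit{Totality Check}. The \emph{positive dependency graph} of $\Pi$ has
the vertex set $\Head(\Pi)$, with an edge from $a$ to $b$ whenever
$b\in\Bp$ for some rule $a\ar B$. Let $[a]$ be the strongly connected
component of $a$, and let $\kappa$ be the largest size of a component. The
program $\Delta$ has five groups of rules, and all their heads are new
atoms.

\begin{enumerate}
\item[($\Delta1$)] For each $a\in A$:\quad
$e_a\ar\nt\nt a$\quad and\quad $e_{\neg a}\ar\nt a$.

\item[($\Delta2$)] For each literal $l$ over $O$:\quad $w_l\ar e_l$.

For each rule $a\ar B$ of $\Pi$:\quad $w_a\ar\{w_l\mid l\in s(B)\}$.

\item[($\Delta3$)] For each $a\in\Head(\Pi)$, each $i=1,\dots,|[a]|$ and
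each rule $r=(a\ar B)$ of $\Pi$:
\[
\begin{array}{ll}
u_{a,0}\ar{} &
v_{r,i}\ar w_{\ol l}\quad(l\in s(B))\\
u_{a,i}\ar\{v_{r',i}\mid r'\in\Pi\text{ has the head }a\}\qquad &
v_{r,i}\ar u_{b,i-1}\quad(b\in\Bp\cap[a])\\
w_{\neg a}\ar u_{a,|[a]|}.
\end{array}
\]

\item[($\Delta4$)] For each $a\in A$ and each $C\in F$:
\[
d_a\ar w_a,\quad d_a\ar w_{\neg a},\quad z\ar\{d_b\mid b\in A\},\quad
z\ar e_a,e_{\neg a},\quad z\ar\{e_{\ol l}\mid l\in C\}.
\]
Each of these rules is included for all values of its own parameters; in
particular, the first four are present when $F$ is empty.

\item[($\Delta5$)] For each new atom $g\neq z$:\quad $g\ar z$.
\end{enumerate}
Let $N$ be the set of new atoms, including $z$, and put
\[
\tau=\pi(F\cup\{z\},\Pi\cup\Delta)=\pi(F,\Pi)\cup\Delta\cup\{\ar\nt z\}.
\]
The last constraint and ($\Delta5$) force all atoms of $N$ to be true.
What varies is whether they can be derived. The first group derives $e_l$
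as long as $l$ has not been falsified. The second and third groups compute
the well-founded model. The fourth derives $z$ unless the current record
is critical.

Let $N^*$ consist of $N$ and the body atoms that $\ED(\tau)$ uses for
bodies of $\Delta$. Let $h$ replace every atom of $N^*$ by $z$ in a
literal, a clause or a state, and then delete repetitions. We put
$h(\fail)=\fail$.

\begin{theorem}\label{th:main}
For every PC(ID) theory $(F,\Pi)$, the program $\tau$ has size
$O(1+\|F\|+\kappa\|\Pi\|)$ and the following hold.
\begin{itemize}
\item[(a)] The answer sets of $\tau$ are exactly the sets $M^+\cup N$,
where $M$ is a model of $(F,\Pi)$. Equivalently, the models of
$[F\cup\{z\},\Pi\cup\Delta]$ are exactly the corresponding sets $M\cup N$.
\item[(b)] In the graph $\sml_{\ED(\tau),\tau}$ of abstract {\clasp}, Unit
Propagate leads from $\emptyset\|\emptyset$ to a state $M_0\|\emptyset$ in
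which $M_0$ lists the atoms of $N^*$. Thus
$h(M_0\|\emptyset)=z\|\emptyset$.
\item[(c)] For every state $\sigma$ reachable from $M_0\|\emptyset$ and
every transition rule, $h$ maps the successors of $\sigma$ under that rule
onto the successors of $h(\sigma)$ under the same rule in $\smid_{F,\Pi}$.
Here Totality Check is counted as a case of Unfounded.
\end{itemize}
\end{theorem}

By (c), each path from $M_0\|\emptyset$ projects to a path from
$z\|\emptyset$, and each path from $z\|\emptyset$ arises in this way.
Corresponding paths have the same length, the same decisions and, up to
$h$, the same learned clauses. Corresponding states admit the same rules,
so the priorities are respected as well. In this sense abstract {\clasp}
on $\tau$ is abstract {\minisatid} on $(F,\Pi)$. Correctness transfers
along the correspondence.

\begin{corollary}\label{c:correct}
For every PC(ID) theory $(F,\Pi)$, each path from $z\|\emptyset$ in
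$\smid_{F,\Pi}$ has finitely many edges not due to Learn. If it reaches a
state that admits no rule other than Learn, then either this state is
$M\|\Gamma$ and $M^A$ is a model of $(F,\Pi)$, or it is {\fail} and
$(F,\Pi)$ has no model.
\end{corollary}

\section{PC(ID) Theories as Logic Programs with Few New Atoms}
\label{s:neg}

The new atoms of $\tau$ have the same value in all answer sets, so it is
natural to try to eliminate them. We show that this is impossible in
polynomial size, however the program is rewritten.

\begin{definition}
A disjunctive program $P$ \emph{represents} a PC(ID) theory $T$ \emph{with
$t$ new atoms} if $|\At(P)\setminus\At(T)|\leq t$ and
\[
\{X\cap\At(T)\mid X\text{ is an answer set of }P\}
=\{M^+\mid M\text{ is a model of }T\}.
\]
\end{definition}

A non-total definition can carry out a computation on atoms that are false
in all its models. Let $\mathcal A$ be a deterministic finite automaton
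over $\{0,1\}$, with initial state $p_0$ and transition function $\delta$.
We identify subsets of $V=\{x_1,\dots,x_n\}$ with words of length $n$.
Take an atom $y$, and an atom $g_{i,p}$ for each $i=0,\dots,n$ and each
state $p$ reachable in exactly $i$ steps. The theory $T_n(\mathcal A)$ has
no clauses, and its program consists of the following rules on these
atoms:
\[
\begin{array}{ll}
g_{0,p_0}\ar\nt y &
g_{i,\delta(p,1)}\ar g_{i-1,p},\,x_i\\
y\ar\{\nt g_{n,p}\mid p\text{ is rejecting}\}\qquad &
g_{i,\delta(p,0)}\ar g_{i-1,p},\,\nt x_i .
\end{array}
\]
For a fixed automaton this theory has size $O(n)$. Its positive dependency
graph is acyclic.

\begin{proposition}\label{p:hidden}
The sets $M^+$, where $M$ is a model of $T_n(\mathcal A)$, are exactly the
sets $S\cup\{y\}$ such that $S\subseteq V$ is accepted by $\mathcal A$.
\end{proposition}

Let $T_{n,k}$ be this theory for the automaton with $k+1$ states that
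accepts the words with at least $k$ ones. It has size $O(kn)$.

\begin{theorem}\label{th:lower}
Fix nonnegative integers $c$ and $t$. For every sufficiently large $k$
there is $n_0$ such that, for all $n\geq n_0$, every disjunctive program
that represents $T_{n,k}$ with $t$ new atoms has more than $n^c$ rules.
\end{theorem}

The program $\pi(G,P)$ has size linear in that of $[G,P]$. Hence, for
every fixed $t$, there is no polynomial-size translation of PC(ID) into
SM(ASP) that preserves models and adds at most $t$ atoms. The theorem is a
consequence of the following statement about counting.

\begin{proposition}\label{p:count}
Fix nonnegative integers $c$ and $t$. For every sufficiently large $k$
there is $n_0$ with the following property. Let $V$ and $E$ be disjoint
sets of atoms with $|V|=n\geq n_0$ and $|E|\leq t$. Let $P$ be a
disjunctive program such that, for all $S\subseteq V$ with $|S|\leq k$,
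\begin{equation}\label{e:count}
|S|=k\quad\Longleftrightarrow\quad
S\cup Z\text{ is an answer set of $P$ for some }Z\subseteq E .
\end{equation}
Then $P$ has more than $n^c$ rules.
\end{proposition}

The proof rests on an asymmetry. On a suitable subset of $V$, a rule of a
small program can demand the presence of only boundedly many atoms. It may
demand the absence of any number of atoms, but such a demand survives the
deletion of atoms. We use the theorems of Ramsey and Higman to turn this
into an answer set with too few elements.

Translations of the form used in Section~\ref{s:pos} need many more new
atoms. Call a program $\Delta'$ an \emph{inert extension} of $(F,\Pi)$ if,
for $N'=\At(\Delta')\setminus\At(F\cup\Pi)$, we have
$\Head(\Delta')\subseteq N'$ and the answer sets of
$\pi(F,\Pi)\cup\Delta'$ are exactly the sets $M^+\cup N'$ for the models
$M$ of $(F,\Pi)$. By Theorem~\ref{th:main}(a),
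$\Delta\cup\{\ar\nt z\}$ is an inert extension.

\begin{proposition}\label{p:inert}
Let $\mathcal A$ be the two-state automaton that accepts the words with an
odd number of ones, and let $n\geq1$. If an inert extension of
$T_n(\mathcal A)$ has $m$ rules and $t$ new atoms, then
$m^{t+1}\geq2^{n-1}$.
\end{proposition}

For these theories an inert extension of polynomial size thus needs
$\Omega(n/\log n)$ new atoms, while Theorem~\ref{th:main} uses $O(n)$.

Finally, we consider translations in the opposite direction. Let $R_n$ be
the program with the following $O(n^3)$ rules, where all indices lie in
$\{1,\dots,n\}$:
\[
\begin{array}{ll}
x_i\ar\nt\nt x_i,\ \{\nt x_p\mid p<i\}\\
x_k\ar x_i,\ \nt\nt x_j,\ \nt\nt x_k,\ \{\nt x_p\mid i<p<k,\ p\ne j\}
 \quad&(i<j<k)\\
x_i\ar x_j,\ \nt\nt x_i,\ \{\nt x_p\mid p>j\}&(i<j)\\
x_i\ar y,\ \nt\nt x_i\\
y\ar\nt\nt y\\
\ar\nt y,\ \nt x_1,\dots,\nt x_n .
\end{array}
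\]

\begin{proposition}\label{p:converse}
For $n\geq1$, the answer sets of $R_n$ are the subsets of $V\cup\{y\}$
that contain $y$ or have odd size. A PC(ID) theory over $V\cup\{y\}$ whose
models have exactly these sets of true atoms has at least $2^{n-1}$
clauses.
\end{proposition}

Thus, when no new atoms are allowed, neither of PC(ID) and SM(ASP) has a
polynomial-size translation into the other.

\section{Related Work and Discussion}

The starting point of this paper is the work of Lierler and
Truszczynski~\cite{LT}. Their program $\pi(F,\Pi)$ is close to a
translation of Mari\"en et al.~\cite{MGD}. The later translation of Van
Dessel et al.~\cite{VDV} from first-order logic with definitions into ASP
also assumes totality. Mari\"en~\cite{Mar} gave a transition system
specific to {\minisatid}, and transition systems have since been developed
for modular systems~\cite{LT16} and for disjunctive programs~\cite{BLM}.
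Thus we claim no novelty for the idea of adding a checking rule. The point
of Theorem~\ref{th:main} is that the unchanged rules of abstract {\clasp}
reproduce it exactly. Our \textit{Totality Check} is an abstract rule on
complete assignments, and we make no claim about details of the
implementations.

Pelov and Ternovska~\cite{PT} reduced PC(ID) to satisfiability by level
mappings. Hou et al.~\cite{HDD} wrote a definition as a greatest fixpoint
nested in a least one, and reduced such fixpoints to difference logic.
Bogaerts and Van den Broeck~\cite{BV} unfolded the well-founded induction
into a circuit. Our rules ($\Delta2$) and ($\Delta3$) use the same nesting
and unfold its inner fixpoint. In the worst case they are larger than a
level mapping, which is the price we pay for an unchanged search space.
The rules ($\Delta5$) adapt the saturation technique of Eiter and
Gottlob~\cite{EG}. Viewing a conflict test as a monotone function of the
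literals that are still possible is an idea used by Bessiere et
al.~\cite{BKNW} for clausal encodings of global constraints.

Lifschitz and Razborov~\cite{LR} proved, under a complexity-theoretic
assumption, that programs can be superpolynomially more succinct than
propositional formulas. The work closest to Theorem~\ref{th:lower} is that
of Shen and Zhao~\cite{SZ} on the converse question. They state that
programs with double negation need exponential size to express parity
without new atoms. However, deleting from $R_n$ its fourth and fifth lines
and the expression $\nt y$ leaves $O(n^3)$ rules whose answer sets are the
sets of odd size. So that statement does not hold for the programs
considered here, and we do not use it. Proposition~\ref{p:count} with
$E=\emptyset$ does give a superpolynomial separation of formulas from
programs, including disjunctive ones, because threshold functions have
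formulas of polynomial size with an exponent independent of the
threshold~\cite{Val}.

Our proof of Theorem~\ref{th:lower} provides no explicit rate of growth,
and it treats only a fixed number of new atoms. We leave open whether the
blow-up is exponential, and whether every PC(ID) theory has an inert
extension of subquadratic size.

\section{Conclusions}

The correspondence between abstract {\clasp} and abstract {\minisatid}
holds for all PC(ID) theories, once the latter checks totality on complete
assignments and the former receives an inert extension of at most
quadratic size. The totality assumption of~\cite{LT} matters for the
vocabulary. Total theories need no new atoms, whereas a polynomial-size
translation of all theories needs an unbounded number of them.

\section*{Appendix: Proofs}

\subsection*{Proofs of Results from Section~\ref{s:pos}}

We need three lemmas.

\begin{lemma}\label{l:crit}
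An interpretation $M$ over $A$ is a model of $(F,\Pi)$ if and only if it
is a model of $[F,\Pi]$ and is not critical.
\end{lemma}
\begin{proof}
Each side implies that $M\models F$ and that $\Pi$ is total on $M$, so we
may assume both. Let $F'$ consist of $F$ and the unit clauses $l\in M$.
Then $(F',\Pi)$ is a total theory over $A$. By Fact~\ref{f:total}, $M$ is
a model of $(F',\Pi)$ if and only if it is a model of $[F',\Pi]$. As $M$
satisfies both $F$ and $F'$, we may replace $F'$ by $F$ in this
equivalence.
\end{proof}

\begin{lemma}\label{l:wf}
Let $I$ be an interpretation over $O$. The least model of
\textup{($\Delta2$)}, \textup{($\Delta3$)} and the facts $e_l$, $l\in I$,
contains $w_l$ if and only if $l\in W(I)$.
\end{lemma}
\begin{proof}
Consider a set $L$ of literals and a component $K$. Put $U_0=K$, and let
$U_i$ be the set of $a\in K$ such that every rule $a\ar B$ of $\Pi$ is
blocked by $L$ or satisfies $\Bp\cap U_{i-1}\ne\emptyset$. These sets
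decrease, and each of them contains every subset of $K$ that is unfounded
on $L$. The sequence is constant from the index $|K|$ on. Hence $U_{|K|}$
is the largest subset of $K$ unfounded on $L$. By induction on $i$, the
rules for the $u$- and $v$-atoms derive $u_{a,i}$, for $a\in K$, from
$\{w_l\mid l\in L\}$ exactly when $a\in U_i$.

Now let $L$ be the set of literals $l$ for which $w_l$ is in the least
model. It follows that $L$ is the least superset of $I$ such that
\begin{itemize}
\item[(i)] $a\in L$ whenever $\Pi$ has a rule $a\ar B$ with
$s(B)\subseteq L$, and
\item[(ii)] $\ol U\subseteq L$ whenever $U$ lies within one component and
is unfounded on $L$.
\end{itemize}
The set $W(I)$ has these properties, so $L\subseteq W(I)$.

For the other inclusion it suffices to show that $L$ is a fixpoint of the
operator that defines $W(I)$. The rules $a\ar\nt\nt a$ contribute no new
atom, so by (i) it remains to show that
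$U'=\{a\in\GUS(L,\Pi^o)\mid\neg a\notin L\}$ is empty. The set $U'$ is
unfounded on $L$, because $L$ blocks every rule whose positive body meets
$\GUS(L,\Pi^o)\setminus U'$. It contains no open atom, because an open
atom $a$ lies in an unfounded set only if $\neg a\in L$. Suppose that
$U'\ne\emptyset$. Choose a component $K$ that meets $U'$ and from which no
other component meeting $U'$ can be reached. Then $U'\cap K$ is nonempty
and unfounded on $L$, which contradicts (ii).
\end{proof}

\begin{lemma}\label{l:key}
Let $M$ be a consistent set of literals with $N\subseteq M$.
\begin{itemize}
\item[(a)] A set $U\subseteq A\cup N$ is unfounded on $M$ with respect to
$\tau$ if and only if $U\cap A$ is so with respect to $\Pi^o$ and
$U\cap N$ is so with respect to $\Delta$.
\item[(b)] If $M$ is critical, some subset of $N$ that contains $z$ is
unfounded on $M$ with respect to $\Delta$. Otherwise no nonempty subset of
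$N$ is.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The rules of $\tau$ with a head in $A$ are those of $\Pi^o$, and their
positive bodies lie in $A$. The rules with a head in $N$ are those of
$\Delta$, and their positive bodies lie in $N$.

(b) The set $M$ blocks no rule of ($\Delta2$)--($\Delta5$). It blocks the
rule of ($\Delta1$) for $e_l$ exactly when $\ol l\in M$. So $U\subseteq N$
is unfounded if and only if $N\setminus U$ contains all $e_l$ with
$\ol l\notin M$ and is closed under ($\Delta2$)--($\Delta5$). Let $X$ be
the least set with these two properties. Then $N\setminus X$ is the
largest unfounded subset of $N$, and by ($\Delta5$) it is empty if
$z\in X$. It remains to show that $z\notin X$ exactly when $M$ is
critical. The rules ($\Delta5$) play no part in deriving $z$, so we
disregard them.

If $M$ leaves some $a\in A$ unassigned, the rule $z\ar e_a,e_{\neg a}$
gives $z\in X$. If $M$ assigns all of $A$ and falsifies some $C\in F$, the
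rule for $C$ gives $z\in X$. In both cases $M$ is not critical. In the
remaining case $M^A$ is an interpretation over $A$ satisfying $F$, and no
rule of these two kinds fires. Then $z\in X$ if and only if all atoms
$d_a$ are derived. By Lemma~\ref{l:wf}, this means that $W(M^O)$ assigns
all of $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Each rule of $\Pi$ contributes to ($\Delta3$) at most $\kappa$ layers,
each of size linear in that rule. The groups ($\Delta1$), ($\Delta2$) and
($\Delta4$) have size $O(1+\|F\|+\|\Pi\|)$, and ($\Delta5$) has size at
most $2|N|$. The size bound follows.

\smallskip\noindent(a)
By ($\Delta5$) and the constraint $\ar\nt z$, every answer set of $\tau$
contains $N$. Let $M$ be an interpretation over $A$. The set $M^+\cup N$
violates neither this constraint nor a rule of $\Delta$. By
Fact~\ref{f:unf} and Lemma~\ref{l:key}, it is an answer set of $\tau$ if
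and only if $M^+$ is an answer set of $\pi(F,\Pi)$ and $M$ is not
critical. Now apply Lemma~\ref{l:crit}.

\smallskip\noindent(b)
We have $\ED(\tau)=G_0\cup G_\Delta$, where $G_\Delta$ consists of
$\Delta^{cl}$ and the clauses introduced for the atoms of $N$. Every body
of $\Delta$ with more than one element is a subset of $N$. Hence $z$ is
the only atom of $N^*$ in $G_0$. \textit{Unit Propagate} adds first $z$,
then each other $g\in N$ by the clause $g\vee\neg z$, and then each body
atom $f_B\in N^*$ by the clause $f_B\vee\ol B$.

\smallskip\noindent(c)
We start with three observations.

First, every clause of $G_\Delta$ is a tautology or contains an unnegated
atom of $N^*$. A clause of $\Delta^{cl}$ contains the head of its rule.
The clauses saying that an atom $g\neq z$ implies one of its bodies
contain $z$, because $\{z\}$ is a body of $g$. The corresponding clauses
for $z$ contain an unnegated atom of $N^*$, because the bodies of $z$ are
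subsets of $N$. Finally, the clauses of
$f_B\leftrightarrow\bigwedge s(B)$ are tautologies if $|B|=1$, and
otherwise each contains $f_B$ or an atom of $B\subseteq N$ unnegated.

Second, entailment is preserved. The body atoms do not occur in $\tau$,
and every atom of $\tau$ is the head of a rule. So the models of
$[\ED(\tau),\tau]$ are the models of $G_0\cup G_\Delta$ whose true atoms
in $A\cup N$ form an answer set of $\tau$. By (a), (b) and the first
observation, these are the sets $M\cup N^*$ such that $M$ is a model of
$G_0$ and $M^A$ is a model of $(F,\Pi)$. Thus a clause $C$ is entailed in
the graph of {\clasp} if and only if $h(C)$ is entailed in
$\smid_{F,\Pi}$.

Third, $M_0$ contains no decision, so it is a prefix of every record
reachable from $M_0\|\emptyset$. Literals are appended only to consistent
records. This includes \textit{Backjump}, because \textit{Decide} was
applied earlier to the prefix that it retains. Hence after $M_0$ an atom
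of $N^*$ can occur only negated, and only in the last position. It follows
that $h$ maps reachable states to states, keeps their decisions, and
preserves both consistency and inconsistency.

The claim for \textit{Decide} and \textit{Fail} is now immediate. For
\textit{Backjump} and \textit{Learn}, the second observation shows that an
edge using a literal $l'$ or a clause $C$ is mapped to an edge using
$h(l')$ or $h(C)$. An edge of $\smid_{F,\Pi}$ is lifted by using the same
literal or clause. The restriction on the atoms of a learned clause is
vacuous in both graphs.

Consider \textit{Unit Propagate} at a reachable state $M\|\Gamma$ with $M$
consistent. A clause that propagates a literal $l\notin M$ has no literal
in $M$ and is not a tautology. By the first observation it is not in
$G_\Delta$, so it is in $G_0\cup\Gamma$. Its image is in
$G_0\cup h(\Gamma)$ and propagates $h(l)$. Conversely, suppose that
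$C\in G_0\cup\Gamma$ and that $h(C)$ propagates $l$ at $h(M)$. Then
$z\notin h(C)$, so the atoms of $N^*$ occur in $C$ only negated, and $M$
falsifies these occurrences. If $l\neq\neg z$, then $C$ propagates $l$ at
$M$. If $l=\neg z$, then $C$ propagates $\neg g$ for some $g\in N^*$.

Finally, consider \textit{Unfounded} at such a state. An open atom $a$
lies in an unfounded set only when $\neg a$ is already in the record, and
so it gives no edge. This applies to the body atoms in both graphs, and to
$z$ in $\smid_{F,\Pi}$. By Lemma~\ref{l:key}(a), the same literals
$\neg a$ with $a\in A$ can be added in both graphs. By
Lemma~\ref{l:key}(b), some $\neg g$ with $g\in N$ can be added exactly
when $M$, or equivalently $h(M)$, is critical. The image of any such edge
is the edge given by \textit{Totality Check}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:correct}]
Lift the path by Theorem~\ref{th:main}(c), and prefix it with the steps of
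Theorem~\ref{th:main}(b). A lifted state admits the same rules as its
image. The assertions follow from Fact~\ref{f:correct} and the description
of the models of $[\ED(\tau),\tau]$ in the preceding proof. For the case
of {\fail}, note that every model of $(F,\Pi)$ extends to a model of
$G_0$, because an answer set of $\Pi^o$ satisfies the completion of
$\Pi^o$.
\end{proof}

\subsection*{Proofs of Results from Section~\ref{s:neg}}

\begin{proof}[Proof of Proposition~\ref{p:hidden}]
The open atoms are those of $V$. Let $I$ be an interpretation over $V$,
and let $p_0,\dots,p_n$ be the run of $\mathcal A$ on $I^+$. Let $U$
consist of the atoms $g_{i,p}$ with $p\neq p_i$. A rule with its head in
$U$ either has an atom of $U$ in its positive body, or has $g_{i-1,p_{i-1}}$
there and is blocked by $I$. Hence $\ol U\subseteq W(I)$.

Suppose that $p_n$ is accepting. Then the rule for $y$ gives $y\in W(I)$.
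This blocks the rule for $g_{0,p_0}$ and makes the set of all $g$-atoms
unfounded. So $W(I)$ is total, and its true atoms are $I^+\cup\{y\}$.

Suppose that $p_n$ is rejecting, and put $L=I\cup\ol U$. No rule of the
program has $s(B)\subseteq L$. A set unfounded on $L$ contains no atom of
$I^+\cup\{y,g_{0,p_0}\}$, as each of these has in $\Pi^o$ an unblocked
rule with an empty positive body. By induction on $i$, it contains no atom
$g_{i,p_i}$. Thus $W(I)=L$. This set leaves $y$ unassigned, so no model
extends $I$.
\end{proof}

The proof of Proposition~\ref{p:count} uses two classical results.

\smallskip\noindent\emph{Ramsey's Theorem}~\cite{Ram}.
For all $\ell$, $q$ and $\mu$ there is $\rho$ such that each coloring of
the $\ell$-subsets of a set with at least $\rho$ elements by $q$ colors is
constant on the $\ell$-subsets of some $\mu$-element subset.

\smallskip\noindent\emph{Higman's Lemma}~\cite{Hig}.
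A quasi-order $\preceq$ is a \emph{well-quasi-order} if every infinite
sequence $a_1,a_2,\dots$ has $a_i\preceq a_j$ for some $i<j$. Order finite
sequences by placing $a_1\dots a_m$ below $b_1\dots b_n$ if there are
$i_1<\dots<i_m$ with $a_j\preceq b_{i_j}$ for all $j$. If $\preceq$ is a
well-quasi-order, so is this order on finite sequences.

\smallskip
Fix integers $\beta$ and $\gamma$. A \emph{configuration of order $\ell$}
is a triple $(P,K,U)$, where $P$ is a disjunctive program and $K$, $U$ are
disjoint finite sets of atoms, such that $|K|\leq\gamma$ and, for all
$S\subseteq U$:
\begin{itemize}
\item[(C1)] if $|S|=\ell$, then $K\cup S$ is an answer set of $P$;
\item[(C2)] if $\beta<|S|<\ell$, then $K\cup S$ violates no rule of $P$
but is not an answer set of $P$;
\item[(C3)] if the body $B$ of a rule of $P$ is true in $K\cup S$, then
$|(\Bp\cup\Bnn)\cap U|\leq\beta$.
\end{itemize}
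These conditions are preserved when $U$ is replaced by a subset. Call
$\ell$ \emph{realizable} if there are configurations of order $\ell$ with
$|U|$ arbitrarily large.

\begin{lemma}\label{l:wqo}
For fixed $\beta$ and $\gamma$, only finitely many $\ell$ are realizable.
\end{lemma}
\begin{proof}
Let $(P,K,U)$ be a configuration of order $\ell$. Number the elements of
$K$ by $1,\dots,|K|$ and order $U$ linearly. Let
$S=\{a_1<\dots<a_\ell\}\subseteq U$, let $Y\subsetneq K\cup S$, and let
$H\ar B$ be a rule of $P$ that excludes $(Y,K\cup S)$. The \emph{trace} of
$Y$ and this rule is a pair $(J,\alpha)$. Here $J$ is the set of numbers
of the elements of $Y\cap K$, and $\alpha$ is a word of length $\ell$ over
four letters. Its $i$th letter records whether $a_i\in Y$ and whether
$a_i\in\Bp\cup\Bnn$. In the latter case we call the letter \emph{marked}.
By (C3), at most $\beta$ letters of $\alpha$ are marked.

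Let $\Tr(S)$ be the set of all traces obtained for $S$. The number of
possible values of $\Tr(S)$ is bounded in terms of $\ell$ and $\gamma$. By
Ramsey's Theorem, for each realizable $\ell$ we can therefore fix a
configuration $(P_\ell,K_\ell,U_\ell)$ of order $\ell$ such that
$|U_\ell|=\ell^2$ and $\Tr(S)$ is the same set $D_\ell$ for all
$\ell$-subsets $S$ of $U_\ell$.

Write $(J,\alpha)\preceq(J',\alpha')$ if $J=J'$, the two words have
equally many marked letters, and $\alpha$ is a subsequence of $\alpha'$.
There are finitely many possibilities for $J$ and for the number of marked
letters. So Higman's Lemma shows that $\preceq$ is a well-quasi-order on
traces. Suppose that infinitely many $\ell$ are realizable. Then
infinitely many of them exceed $\beta$ and have the same $|K_\ell|$. List
each of the corresponding finite sets $D_\ell$ as a sequence, and apply
Higman's Lemma again. We obtain realizable $j$ and $\ell$ such that
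$\beta<j<\ell$, $|K_j|=|K_\ell|$, and every trace in $D_j$ is below some
trace in $D_\ell$.

Let $S_0$ consist of the elements of $U_\ell$ in the positions
$\ell,2\ell,\dots,j\ell$, and put $X_0=K_\ell\cup S_0$. By (C2), $X_0$
violates no rule of $P_\ell$. We show that $P_\ell$ excludes $(Y_0,X_0)$
for every $Y_0\subsetneq X_0$. Then $X_0$ is an answer set of $P_\ell$,
contrary to (C2).

Take any $j$-subset $S'$ of $U_j$. The numberings and the orders determine
a bijection from $K_\ell\cup S_0$ to $K_j\cup S'$. It maps $Y_0$ to a
proper subset $Y'$ of $K_j\cup S'$. By (C1), some rule of $P_j$ excludes
$(Y',K_j\cup S')$. Let $(J,\alpha)\in D_j$ be the resulting trace. Choose
$(J,\alpha')\in D_\ell$ above it, and positions $i_1<\dots<i_j$ at which
$\alpha$ occurs in $\alpha'$. The two words have equally many marked
letters, so every marked letter of $\alpha'$ is at one of these positions.

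There are at least $\ell-1$ elements of $U_\ell$ before the first element
of $S_0$, between any two consecutive ones, and after the last one. Hence
$S_0$ extends to an $\ell$-subset $S$ of $U_\ell$ in which it occupies
exactly the positions $i_1,\dots,i_j$. Since $\Tr(S)=D_\ell$, there are
$Y\subsetneq K_\ell\cup S$ and a rule $H\ar B$ of $P_\ell$ excluding
$(Y,K_\ell\cup S)$ whose trace is $(J,\alpha')$. By the choice of the
positions,
\[
Y\cap X_0=Y_0\qquad\text{and}\qquad\Bp\cup\Bnn\subseteq X_0 .
\]
The set $\Bn$ is disjoint from $K_\ell\cup S$, and hence from $X_0$. So
$B$ is true in $X_0$. Moreover, $\Bp\subseteq Y\cap X_0=Y_0$ and
$H\cap Y_0\subseteq H\cap Y=\emptyset$. Thus this rule excludes
$(Y_0,X_0)$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:count}]
We may assume $c\geq1$. Put
\[
q=2^t,\qquad c'=2^qc,\qquad\beta=2c',\qquad\gamma=q\beta+t .
\]
Let $k>(q+1)\beta$, and suppose that for infinitely many $n$ there are
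$V$, $E$ and $P$ that satisfy (\ref{e:count}), with $|V|=n$, $|E|\leq t$
and at most $n^c$ rules in $P$. We show that some $\ell$ with
$k-q\beta\leq\ell\leq k$ is realizable. As $\beta$ and $\gamma$ do not
depend on $k$, Lemma~\ref{l:wqo} allows this for only finitely many $k$,
which proves the proposition. Below, $k$ is fixed and $n$ tends to
infinity through these values.

\smallskip\noindent\emph{Step 1: discarding subsets of $E$.}
We maintain disjoint sets $V_0,V_1\subseteq V$ and a family of \emph{live}
subsets of $E$. Initially $V_0=\emptyset$, $V_1=V$, and all subsets of $E$
are live. Suppose that there are a live $Z$ and disjoint sets
$Q,R\subseteq V_1$ such that $|Q|\leq\beta$, $|R|\geq\sqrt{|V_1|}$, and
$V_0\cup Q\cup S\cup Z$ violates a rule of $P$ for every $S\subseteq R$.
Then we replace $V_0$ by $V_0\cup Q$ and $V_1$ by $R$, and $Z$ ceases to
be live. We repeat this as long as possible.

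Each round preserves the following property: if $Z$ is not live, then
$V_0\cup S\cup Z$ violates a rule of $P$ for every $S\subseteq V_1$. There
are at most $q$ rounds. So at the end $|V_0|\leq q\beta$, and
$m=|V_1|$ satisfies $m\geq n^{1/2^q}$. In particular, $P$ has at most
$m^{c'}$ rules.

\smallskip\noindent\emph{Step 2: avoiding violated rules and wide rules.}
For a rule $r$ with the body $B$, put $Q_r=(\Bp\cup\Bnn)\cap V_1$. Call
$r$ \emph{wide} if $|Q_r|>\beta$. For each wide rule $r$, declare one
$(\beta+1)$-subset of $Q_r$ \emph{bad}. Also declare bad each
$S\subseteq V_1$ with $\beta<|S|\leq k$ such that, for some live $Z$, the
set $V_0\cup S\cup Z$ violates a rule that is not wide.

Fix a live $Z$ and a rule $r$ that is not wide, and let $R$ be the set of
atoms of $V_1$ that do not occur in $r$. If $V_0\cup S\cup Z$ violates $r$
for some $S\subseteq V_1$, then it does so exactly when
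$Q_r\subseteq S\subseteq Q_r\cup R$. Since Step~1 has ended, we then have
$|R|<\sqrt m$. Hence, for $\beta<j\leq k$, the number of bad $j$-sets is
at most
\[
m^{c'}\bigl(1+q(\sqrt m+\beta)^j\bigr)=O(m^{c'+j/2})=o(m^j),
\]
where we used $j>2c'$. Let $\rho$ be any fixed integer. A uniformly random
$\rho$-subset of $V_1$ contains a given $j$-set with probability at most
$(\rho/m)^j$. So, for large $n$, some $\rho$-subset $U_0$ of $V_1$
contains no bad set.

\smallskip\noindent\emph{Step 3: obtaining a configuration.}
Put $\ell=k-|V_0|$. By (\ref{e:count}), we can color each $\ell$-subset
$S$ of $U_0$ with a set $Z\subseteq E$ such that $V_0\cup S\cup Z$ is an
answer set. Let $\mu\geq k$ be given. If $\rho$ is large enough in terms
of $\mu$, $k$ and $q$, Ramsey's Theorem provides a $\mu$-subset $U$ of
$U_0$ whose $\ell$-subsets all have the same color $Z$. This $Z$ is live,
because an answer set violates no rule.

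Put $K=V_0\cup Z$. Then $|K|\leq\gamma$ and (C1) holds. Let
$S\subseteq U$. The body of a wide rule $r$ is not true in $K\cup S$,
because $Q_r$ contains a bad set and $S$ does not. This gives (C3). If
$\beta<|S|<\ell$, then $S$ is not bad, so $K\cup S$ violates no rule. By
(\ref{e:count}) it is not an answer set, because $|V_0\cup S|<k$. This
gives (C2).

For every $\mu\geq k$ we have thus found a configuration with $|U|=\mu$
whose order lies between $k-q\beta$ and $k$. One of these finitely many
orders occurs for arbitrarily large $\mu$, and it is realizable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $P$ represent $T_{n,k}$ with $t$ new atoms, and let $E$ consist of $y$
and the new atoms. By Proposition~\ref{p:hidden}, condition
(\ref{e:count}) holds. Apply Proposition~\ref{p:count} with $t+1$ in place
of~$t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:inert}]
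Let $(F,\Pi)=T_n(\mathcal A)$, and let $\Delta'$ be the extension and $N'$
its set of new atoms. For every $S\subseteq V$, of either parity,
$S\cup\{y\}$ is an answer set of $\pi(F,\Pi)$. In particular, $m\geq1$.
Put $X_S=S\cup\{y\}\cup N'$. The atoms of $N'$ do not occur in
$\pi(F,\Pi)$, and $\Head(\Delta')\subseteq N'$. So $X_S$ is an answer set
of $\pi(F,\Pi)\cup\Delta'$ if and only if it violates no constraint of
$\Delta'$ and the reduct of $\Delta'$ with respect to $X_S$ derives all of
$N'$ from $S\cup\{y\}$.

For each rule, the sets $S$ such that its body is true in $X_S$ form a
subcube of $\{0,1\}^n$, possibly empty. A subcube with more than one point
has equally many odd and even points. The subcube of a constraint has no
odd point, and so it has at most one point. Hence at most $m$ of the sets
$X_S$ violate a constraint.

For an odd $S$, choose $t$ rules that derive the atoms of $N'$ one after
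another in the reduct with respect to $X_S$. The intersection of their
subcubes contains $S$, and at each of its points the same rules derive
$N'$. Every even point of this intersection must therefore violate a
constraint. So the intersection has at most $m$ odd points. There are at
most $m^t$ choices of rules, and the resulting intersections cover all
$2^{n-1}$ odd sets. Thus $m^{t+1}\geq2^{n-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:converse}]
Each rule of $R_n$ with a head $a$ has $\nt\nt a$ in its body. So a set
$X\subseteq V\cup\{y\}$ can violate only the constraint, which happens
exactly when $X=\emptyset$, and the reduct derives only atoms of $X$. If
$y\in X$, the fourth and fifth lines derive all of $X$. Otherwise, let
$X\neq\emptyset$ and list its atoms by increasing index. The first line
derives the first atom. The second line leads from each derived atom to
the atom two places later. The third line derives all of $X$ once the last
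atom is derived, and does not fire before then. Hence all of $X$ is
derived if and only if $|X|$ is odd.

Now let $(F,\Pi)$ have these models. Two different models of a PC(ID)
theory differ on an open atom. For each atom of $V\cup\{y\}$ there are two
models that differ on that atom alone. So all atoms are open,
$\Pi=\emptyset$, and the models of the theory are those of $F$. Each even
subset $S$ of $V$ falsifies a clause of $F$. This clause mentions every
$x_i$, because changing the value of $x_i$ turns $S$ into a model. Hence
the $2^{n-1}$ even subsets falsify pairwise different clauses.
\end{proof}

\end{document}
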